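# Generalizing Couple-Randomized Trials When Additive Effects Have an Unknown, Varying Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a couple trial that misses some couple types still determines the average effect in a target population. Hait (2026) answered this for partner-additive effects: each connected component of the trial's support graph must carry equal target mass on its wife and husband sides. We give an exact answer when the additive effect is multiplied by an unknown linear function of couple traits, and more generally for any product of two linear models. The trial cells split into clusters that can be computed in polynomial time. For almost every parameter value, the identified set is finite if a target moment matrix is a sum of pieces supported by these clusters, and it contains an interval otherwise. With one unknown scale per class of couples, this becomes a necessary and sufficient balance condition for point identification, and failure leaves the effect unbounded in both directions. The case of one class is Hait's theorem. We also show that balance has no counterpart under an unrestricted interaction of any fixed positive rank. There, for almost every parameter value, the average is point identified only if every target cell is.

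## 1 Introduction

A program for couples works only as far as couples take it up, and uptake may differ by site, by age, or by which partner is ill. Suppose the benefit of full participation is a wife's term plus a husband's term. The effect of offering the program is then this sum multiplied by the level of uptake. If uptake varies and is not recorded, the effect is no longer additive on any known scale.

This matters when a trial is generalized. Couple trials often recruit through one patient (Trief et al., 2016), so some couple types never appear, and the positivity condition of standard methods fails (Degtiar and Rose, 2023). Hait (2026, Theorem 1) showed how additivity can replace positivity. Join a wife profile to a husband profile when the trial enrolls that pair. The target average is identified exactly when every component of this graph has the same target mass on both sides. Effects in many target cells may remain unknown, because the unknown parts cancel in the average.

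An unknown scale can destroy this cancellation. The trial must now compare scales as well as profiles, and it may be able to do so only in parts of the graph. We determine exactly which cancellations survive.

## 2 Literature Review

The link between connectedness and estimability in additive two-way layouts is classical (Searle, 1971). Hait (2026) used it to transport effects and also treated one known interaction with an unknown coefficient. Both models are linear in their parameters.

Multiplicative departures from additivity include the row-specific slopes of Mandel (1961) and the worker–firm models of Bonhomme et al. (2019). Crippa (2026) gave graph conditions for identifying the parameters of Tukey's one-parameter interaction model and compared it with a heterogeneous-slope model. That work concerns the recovery of the parameters. An average can be identified when the parameters are not.

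The closest mathematical work is by Bernstein (2022), who characterized the algebraic dependencies among the coordinates of a product of two linear spaces. Antolini et al. (2025) derived his theorem from a formula of Lovász (1977), following the approach of Lovász and Yemini (1982) to plane rigidity. In our terms, these results decide whether the effect in a *single cell* has finitely many possible values. We use the same reduction to Lovász's formula, and it gives the sufficiency half of Theorem 1 quickly. The new part is necessity for an arbitrary average. A cell corresponds to a moment matrix of rank one, whereas an average can have any rank, and the formula does not cover that case.

For low-rank tables, Király et al. (2015) studied which individual entries can be completed. Theorem 2 shows that, in a low-rank model with row and column effects, averaging gains nothing over such entrywise identification. To our knowledge, neither theorem has appeared before.

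## 3 Objectives

We have three objectives. The first is an exact criterion for target averages in a product of two linear models, for every trial support and every target (Theorem 1). The second is to express it as a balance condition on graphs (Corollaries 1 and 2) and to allow surveys that do not link spouses (Corollary 3). The third is to show that no such balance condition exists for free low-rank interactions (Theorem 2). Section 6 gives an example that can be checked by hand. The proofs are in the appendix.

## 4 Notation and Assumptions

Couples fall into finitely many cells $j$. Cell $j$ has a wife profile $a(j)$ and a husband profile $b(j)$, and it may also record couple-level traits. Let $\tau_j$ be its average treatment effect and $\pi_j$ its target share. The estimand is $\Psi=\sum_j\pi_j\tau_j$.

As in Hait (2026), we assume randomization, equal cell effects in the trial and the target, and a valid target survey. The trial then reveals $\tau_j$ on the set $S$ of cells that it supports in both arms. We take $\pi$ as known until Section 5.4.

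Our main model is

$$
\tau_j=(x_j^\top\kappa)\,(z_j^\top\theta). \tag{1}
$$

The vectors $x_j\in\mathbb R^m$ and $z_j\in\mathbb R^p$ are known and nonzero, and are otherwise arbitrary. The parameter $\vartheta=(\kappa,\theta)$ is unknown. Thus

$$
\Psi=\kappa^\top M\theta,\qquad M=\sum_j\pi_j\,x_jz_j^\top .
$$

The *additive design* has $\theta=(\alpha,\beta)$ and $z_j^\top\theta=\alpha_{a(j)}+\beta_{b(j)}$. With this design, $x_j\equiv1$ gives Hait's additive model. Other choices of $z_j$ allow known interactions, covariate models, or larger households.

The identified set at $\vartheta$ is

$$
\mathcal I(\vartheta)=\{\Psi(\vartheta'):\ \tau_j(\vartheta')=\tau_j(\vartheta)\text{ for all }j\in S\}.
$$

We say that $\Psi$ is *point identified* if this set has one element. "Almost every" refers to Lebesgue measure on the true parameter. The competing parameter $\vartheta'$ is unrestricted.

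For $P\subseteq S$, let $G_P$ be the bipartite graph on all profiles with an edge from $a(j)$ to $b(j)$ for each $j\in P$. Isolated profiles count as components.

## 5 Identification

We first define the clusters and state the general criterion. We then turn to class-specific scales, missing linkage, and free interactions.

### 5.1 Clusters of trial cells

For $P\subseteq S$, let $X_P$ and $Z_P$ be the spans of $\{x_j:j\in P\}$ and $\{z_j:j\in P\}$. Give a partition $\mathcal Q$ of $S$ the cost

$$
\sum_{P\in\mathcal Q}\bigl(\dim X_P+\dim Z_P-1\bigr). \tag{2}
$$

Each term counts the parameters that enter the cells of $P$, less one for the scale that can be moved between the two factors.

Among the partitions of least cost, exactly one has the fewest parts (Raz and Wigderson, 2019, Corollary 3.2). We denote it by $\mathcal P$ and call its parts *clusters*. It depends only on the trial design and can be computed in deterministic polynomial time (Frank and Tardos, 1988; Raz and Wigderson, 2019).

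Write $X_P\otimes Z_P$ for the space of $m\times p$ matrices whose columns lie in $X_P$ and whose rows lie in $Z_P$.

### 5.2 Limited overlap: the general criterion

**Theorem 1 (Cluster balance).** *Assume model (1), with any $S$ and any $\pi$. Consider the condition*

$$
M\in\sum_{P\in\mathcal P}X_P\otimes Z_P . \tag{3}
$$

*(i) If (3) holds, then $\mathcal I(\vartheta)$ is finite for almost every $\vartheta$.*

*(ii) If (3) fails, then for almost every $\vartheta$ the set $\mathcal I(\vartheta)$ contains an open interval around $\Psi(\vartheta)$. This remains true if $\vartheta'$ is confined to any neighborhood of $\vartheta$.*

Once the clusters are known, (3) is a linear system that involves no outcomes. Open restrictions on the parameters, such as positive uptake, do not change the criterion. Its simplest case is a weighted form of Hait's condition.

**Corollary 1 (One cluster).** *Take the additive design. Suppose that $S$ is a single cluster and $X_S=\mathbb R^m$. Then (3) holds if and only if every component $K$ of $G_S$ satisfies*

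$$
\sum_{j:\,a(j)\in K}\pi_jx_j=\sum_{j:\,b(j)\in K}\pi_jx_j .
$$

So the two sides of each component must agree in their target totals of every covariate that affects the scale.

*Remark 1.* "Finite" cannot be replaced by "a point" in Theorem 1. Let $x_j=(1,s_j)$ and $z_j=(1,t_j)$, and enroll the three cells with $s=t\in\{0,1,2\}$. They form one cluster, and (3) holds for every target. Exchanging $\kappa$ and $\theta$ preserves the trial effects, but it generally changes the effect at $(s,t)=(0,1)$.

### 5.3 One scale per class: point identification

Now divide the cells into classes $c(j)$, in any way, and let $x_j$ be the indicator vector of the class:

$$
\tau_j=\kappa_{c(j)}\bigl(\alpha_{a(j)}+\beta_{b(j)}\bigr). \tag{4}
$$

Let $p_w(a,c)$ be the target share of couples with wife profile $a$ and class $c$. Define $p_h(b,c)$ likewise for husbands.

**Corollary 2 (Class balance).** *In model (4), all trial cells of a class $c$ lie in one cluster $P(c)$. Put $P(c)=\emptyset$ if the trial has no such cells. For almost every $\vartheta$, the effect $\Psi$ is point identified if and only if*

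$$
\sum_{a\in K}p_w(a,c)=\sum_{b\in K}p_h(b,c)
\quad\text{for every class $c$ and every component $K$ of }G_{P(c)}. \tag{5}
$$

*If (5) fails, then for almost every $\vartheta$ the identified set is unbounded above and below.*

With one class, $P(c)=S$. The model is then linear in $\kappa\theta$, so identification does not depend on the parameter value. This recovers Theorem 1 of Hait (2026) in full. At the other end, giving each wife profile its own class yields Mandel's model $\alpha_a+\kappa_a\beta_b$, after reparametrization when the slopes are nonzero.

Condition (5) says how far a class can borrow information. It can use all edges of its own cluster, and other edges do not help. Checking balance on the graph of each class alone is too strict, and checking it on the pooled graph is too lenient.

### 5.4 Missing linkage

Suppose the survey shows only that $\pi$ belongs to a polytope $\Gamma$, such as the set of tables with given margins. The identified set is then the union of the identified sets over $\Gamma$.

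**Corollary 3 (Joint bounds).** *In model (4), the following holds for almost every $\vartheta$. If every vertex of $\Gamma$ satisfies (5), the identified set is*

$$
\Bigl[\ \min_{\gamma\in\Gamma}\sum_j\gamma_j\tau_j(\vartheta'),\ \ \max_{\gamma\in\Gamma}\sum_j\gamma_j\tau_j(\vartheta')\ \Bigr],
$$

*where $\vartheta'$ is any parameter that reproduces the trial effects. Otherwise the identified set is unbounded above and below.*

These are the transport bounds of Hait (2026, Proposition 3), which assumed known cell effects. The corollary says exactly when missing cells leave them intact. If the survey reports $p_w(a,c)$ and $p_h(b,c)$, then $M$ is known and linkage is not needed.

### 5.5 Free interactions: where balance ends

Let the cells be the pairs $(a,b)$, and consider instead

$$
\tau(a,b)=\alpha_a+\beta_b+u_a^\top v_b,\qquad u_a,v_b\in\mathbb R^r, \tag{6}
$$

with all of $\vartheta=(\alpha,\beta,u,v)$ unknown.

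**Theorem 2 (No gain from averaging).** *Let $r\ge1$, and fix any $S$ and $\pi$. For almost every $\vartheta$ in model (6), $\Psi$ is point identified if and only if $\tau(a,b)$ is point identified in every cell with $\pi(a,b)>0$.*

The statement is false for $r=0$, by Hait's theorem. One free interaction term therefore removes the benefit of balance, however the target weights are chosen.

## 6 Worked Example: Three Sites with Unequal Uptake

We use model (4) with three wife profiles, four husband profiles, and three sites as classes. The trial enrolls seven of the 36 cells.

| $(a,b)$ | (1,1) | (2,1) | (1,2) | (2,2) | (1,3) | (2,3) | (3,4) |
|---|---|---|---|---|---|---|---|
| Site | 1 | 2 | 2 | 3 | 3 | 1 | 1 |
| Effect | 1 | 4 | 4 | 9 | 9 | 4 | 5 |

Each site holds a third of the target. Within each site, the wife margin is $(\frac14,\frac14,\frac12)$ and the husband margin is $(\frac16,\frac16,\frac16,\frac12)$. No site is balanced on its own graph.

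**Clusters.** No two sites together contain a cycle. The cost (2) is 7 with the sites apart, 8 with two merged, and 7 with all three merged. So there is one cluster. Its graph has two components, and both satisfy (5).

**The target effect.** Put $s_c=1/\kappa_c$. Computing $\alpha_1-\alpha_2$ through each of the first three husband profiles gives

$$
s_1-4s_2=4s_2-9s_3=9s_3-4s_1 .
$$

Hence $\kappa$ is proportional to $(1,2,3)$. Normalize $\kappa_1=1$ and $\alpha_1=0$. Then $\alpha_2=1$, $(\beta_1,\beta_2,\beta_3)=(1,2,3)$, and $\alpha_3+\beta_4=5$. So $\Psi=2(\frac14+1+\frac52)=7.5$. Under independent pairing, half of the target lies in cells that join the two components, and the effect in each of those cells can be any real number.

**One cell fewer.** Remove any of the first six cells. The pooled graph keeps its components and stays balanced. The three costs become 6, 7, and 7, so each site is now its own cluster. Condition (5) fails, and $\Psi$ is unbounded for almost every parameter value.

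## 7 Discussion

Balance does not require exact additivity. It survives an unknown linear scale, provided that it is checked cluster by cluster and with the scale covariates as weights. It does not survive a free low-rank interaction. Because (3) and (5) involve no outcomes, they can be checked for a proposed recruitment plan.

The results have limits. They exclude a null set of parameters, which may include values of interest such as exactly equal scales. They concern identification and do not measure precision, which can be poor near that set. Outside the class model, Theorem 1 decides whether the identified set is finite but does not count its elements. A criterion for a single element in the general product model remains open.

## References

Antolini, D., Dewar, S., and Tanigawa, S. (2025). Dilworth truncations and Hadamard products of linear spaces. arXiv:2508.04798.

Bernstein, D. I. (2022). Generic symmetry-forced infinitesimal rigidity: Translations and rotations. *SIAM Journal on Applied Algebra and Geometry*, 6, 190–215.

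Bonhomme, S., Lamadon, T., and Manresa, E. (2019). A distributional framework for matched employer employee data. *Econometrica*, 87, 699–739.

Connelly, R. (2005). Generic global rigidity. *Discrete & Computational Geometry*, 33, 549–563.

Connelly, R., and Whiteley, W. (2010). Global rigidity: The effect of coning. *Discrete & Computational Geometry*, 43, 717–735.

Crippa, F. (2026). Complementarities in sparse two-sided interaction models. arXiv:2510.22884, version of August 2026.

Degtiar, I., and Rose, S. (2023). A review of generalizability and transportability. *Annual Review of Statistics and Its Application*, 10, 501–524.

Frank, A., and Tardos, É. (1988). Generalized polymatroids and submodular flows. *Mathematical Programming*, 42, 489–563.

Hait, S. (2026). Generalizing couple-randomized trials under limited overlap and missing partner linkage. arXiv:2611.32888.

Király, F. J., Theran, L., and Tomioka, R. (2015). The algebraic combinatorial approach for low-rank matrix completion. *Journal of Machine Learning Research*, 16, 1391–1436.

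Ling, S., and Strohmer, T. (2018). Self-calibration and bilinear inverse problems via linear least squares. *SIAM Journal on Imaging Sciences*, 11, 252–292.

Lovász, L. (1977). Flats in matroids and geometric graphs. In *Combinatorial Surveys*, 45–86. Academic Press.

Lovász, L., and Yemini, Y. (1982). On generic rigidity in the plane. *SIAM Journal on Algebraic and Discrete Methods*, 3, 91–98.

Mandel, J. (1961). Non-additivity in two-way analysis of variance. *Journal of the American Statistical Association*, 56, 878–888.

Raz, O. E., and Wigderson, A. (2019). Subspace arrangements, graph rigidity and derandomization through submodular optimization. arXiv:1901.09423.

Searle, S. R. (1971). *Linear Models*. Wiley.

Trief, P. M., et al. (2016). Health and psychosocial outcomes of a telephonic couples behavior change intervention in patients with poorly controlled type 2 diabetes: A randomized clinical trial. *Diabetes Care*, 39, 2165–2173.

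## Appendix A: Proofs

The three lemmas are stated over $\mathbb C$. Put $n=m+p$. Orthogonality in $\mathbb C^n$ refers to the bilinear form $q^\top y$, and *generic* means outside a proper algebraic subset. Let $A_j$ be the plane spanned by $(x_j,0)$ and $(0,z_j)$. Then $A_P=\sum_{j\in P}A_j$ is the complexification of $X_P\oplus Z_P$, and the cost (2) equals $\sum_P(\dim A_P-1)$.

**Lemma 1** (Lovász, 1977; see Antolini et al., 2025, Theorem 2.10). *For any finite family $(A_j)_{j\in S}$ of nonzero subspaces of $\mathbb C^n$ and generic $y$,*

$$
\dim\sum_{j\in S}(A_j\cap y^\perp)=\min_{\mathcal Q}\sum_{P\in\mathcal Q}(\dim A_P-1),
$$

*where $\mathcal Q$ ranges over the partitions of $S$.*

We record two facts about the clusters. First, for generic $y$,

$$
\sum_{j\in S}(A_j\cap y^\perp)=\sum_{P\in\mathcal P}(A_P\cap y^\perp). \tag{7}
$$

Indeed, the left side is contained in the right side. The right side has dimension at most $\sum_{P\in\mathcal P}(\dim A_P-1)$, which by Lemma 1 is the dimension of the left side.

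Second, merging two or more clusters must raise the cost, because $\mathcal P$ is the minimizer with the fewest parts. So

$$
\sum_{P\in I}\dim A_P-\dim\sum_{P\in I}A_P\le |I|-2
\qquad\text{for all } I\subseteq\mathcal P \text{ with } |I|\ge2. \tag{8}
$$

For $I\subseteq\mathcal P$, define

$$
R_I=\Bigl\{(q_P)_{P\in I}:\ q_P\in A_P,\ \sum_{P\in I}q_P=0\Bigr\},\qquad
R_I(y)=\{q\in R_I:\ q_P^\top y=0\text{ for all }P\in I\}.
$$

The left side of (8) is $\dim R_I$. The set $Y_I=\{y:R_I(y)\ne0\}$ is algebraic, since it is defined by a rank condition.

The next lemma is the main step. The device of differentiating a linear dependency is familiar from rigidity theory (Connelly, 2005). Here we apply it along a hypersurface on which the rank is assumed to drop.

**Lemma 2.** *The set $Y_{\mathcal P}$ contains no algebraic hypersurface of $\mathbb C^n$.*

*Proof.* Suppose it contains an irreducible hypersurface $H$. Choose $I$ minimal under inclusion such that $H\subseteq Y_I$. Define

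$$
\phi_y:R_I\to\mathbb C^I,\qquad \phi_y(q)=(q_P^\top y)_{P\in I},
$$

so that $\ker\phi_y=R_I(y)$. Since $H$ is irreducible, it has a smooth point $y$ at which $\phi_y$ has its largest rank on $H$ and which lies in no $Y_{I'}$ with $I'\subsetneq I$.

Let $t=\dim R_I(y)\ge1$, and fix a nonzero $q\in R_I(y)$. By the choice of $y$, every $q_P$ with $P\in I$ is nonzero. These vectors sum to zero, so $|I|\ge2$. Let $E\subseteq\mathbb C^I$ be the annihilator of the image of $\phi_y$. By (8),

$$
\dim E=|I|-(\dim R_I-t)\ge t+2 .
$$

The rank of $\phi$ is constant on $H$ near $y$. So $q$ extends to a holomorphic map $y'\mapsto q(y')\in R_I(y')$ on a neighborhood of $y$ in $H$. Let $\eta$ be tangent to $H$ at $y$, and let $\dot q\in R_I$ be the derivative of this map in direction $\eta$. Differentiating $q_P(y')^\top y'=0$ gives $q_P^\top\eta=-\dot q_P^\top y$. Hence, for every $\sigma\in E$,

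$$
\Bigl(\sum_{P\in I}\sigma_Pq_P\Bigr)^{\!\top}\eta=-\sigma^\top\phi_y(\dot q)=0 .
$$

The tangent space has dimension $n-1$. So the linear map $\sigma\mapsto\sum_P\sigma_Pq_P$ sends $E$ into a line, and its kernel $E_0\subseteq E$ has dimension at least $t+1$.

For $\sigma\in E_0$, the tuple $(\sigma_Pq_P)_{P\in I}$ belongs to $R_I(y)$. This defines a linear map $E_0\to R_I(y)$, which is injective because no $q_P$ is zero. Thus $t+1\le t$, a contradiction. $\square$

**Lemma 3.** *Let $B$ be an $n\times n$ matrix with $By\in\sum_{P\in\mathcal P}(A_P\cap y^\perp)$ for generic $y$. Then $B=\sum_PB_P$, where each $B_P$ is skew-symmetric and has its range in $A_P$.*

*Proof.* Consider the linear system

$$
\sum_Pq_P=By,\qquad q_P^\top y=0\quad(P\in\mathcal P),
$$

in the unknowns $q_P\in A_P$. Its coefficient matrix has polynomial entries and kernel $R_{\mathcal P}(y)$. By the hypothesis and Lemma 2, it has a unique solution $q(y)$ for generic $y$.

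Let $\Delta$ be any maximal minor of the coefficient matrix that is not identically zero. By Cramer's rule, $\Delta(y)q(y)$ is polynomial. So each coordinate of $q$ is a rational function whose denominator, in lowest terms, divides every maximal minor. The zeros of that denominator therefore lie in $Y_{\mathcal P}$. By Lemma 2 the denominator is constant, and $q$ is polynomial.

Uniqueness gives $q(\lambda y)=\lambda q(y)$, so $q$ is linear. Write $q_P(y)=B_Py$. Then $\sum_PB_P=B$, and the range of $B_P$ lies in $A_P$. Finally, $y^\top B_Py=0$ for all $y$, so $B_P$ is skew-symmetric. $\square$

**Theorem 1.** For an $m\times p$ matrix $D$, put

$$
B(D)=\begin{pmatrix}0&D\\-D^\top&0\end{pmatrix},\qquad y=(-\kappa,\theta).
$$

The gradient of $\kappa^\top D\theta$ is $B(D)y$. In particular, $\nabla\Psi=B(M)y$. Also $\nabla\tau_j=\bigl((z_j^\top\theta)x_j,\,(x_j^\top\kappa)z_j\bigr)$, which spans $A_j\cap y^\perp$ for generic $y$. We claim that (3) is equivalent to

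$$
\nabla\Psi\in\operatorname{span}\{\nabla\tau_j:j\in S\}\quad\text{for generic }\vartheta. \tag{9}
$$

Suppose $M=\sum_PM_P$ with $M_P\in X_P\otimes Z_P$. Then $B(M_P)y\in A_P\cap y^\perp$, and (7) gives (9).

Conversely, suppose (9) holds. By (7) and Lemma 3, $B(M)=\sum_PB_P$. The columns of $B_P$ lie in $A_P$, and by skew-symmetry so do its rows. The upper right $m\times p$ block of $B_P$ therefore lies in the complexification of $X_P\otimes Z_P$. These blocks sum to $M$. Taking real parts gives (3), which proves the claim.

Now compare the Jacobians of $\tau_S=(\tau_j)_{j\in S}$ and of $(\tau_S,\Psi)$. Their entries are real polynomials, so both attain their generic ranks on an open subset of $\mathbb R^n$ of full measure. Condition (9) says that the two ranks are equal.

(i) In characteristic zero, the generic Jacobian rank of a family of polynomials equals its transcendence degree. If the ranks are equal, $\Psi$ is therefore algebraic over $\mathbb R(\tau_S)$. Clearing denominators gives real polynomials $g_0,\dots,g_d$ such that

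$$
\sum_{i=0}^d g_i\bigl(\tau_S(\vartheta')\bigr)\,\Psi(\vartheta')^i=0\quad\text{for all }\vartheta',
$$

with $g_d\circ\tau_S$ not identically zero. Whenever $g_d(\tau_S(\vartheta))\ne0$, the set $\mathcal I(\vartheta)$ has at most $d$ elements.

(ii) Suppose the ranks differ, and take a real $\vartheta$ at which both are attained. By the constant rank theorem, the level set of $\tau_S$ through $\vartheta$ is locally a manifold. Its tangent space is the orthogonal complement of the vectors $\nabla\tau_j$, $j\in S$. Since $\nabla\Psi$ is outside their span, some curve through $\vartheta$ in this level set gives $\Psi$ a nonzero derivative. Every short piece of that curve around $\vartheta$ yields an open interval around $\Psi(\vartheta)$. $\square$

**Corollary 1.** For a component $K$ of $G_P$, let $\chi_K$ equal $1$ on its wife profiles, $-1$ on its husband profiles, and $0$ elsewhere. In the additive design, $Z_P^\perp$ consists of the $(\alpha,\beta)$ with $\alpha_a=-\beta_b$ on every edge of $G_P$. So it is spanned by the vectors $\chi_K$. Under the hypotheses, (3) says that the rows of $M$ lie in $Z_S$. This means $M\chi_K=0$ for every $K$, which is the stated equality. $\square$

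**Corollary 2.** If two clusters contained cells of the same class, their spaces $A_P$ would share a nonzero vector. That contradicts (8) with $|I|=2$. So the $X_P$ are coordinate subspaces on disjoint sets of classes. Row $c$ of $M$ is $d_c=\sum_{j:c(j)=c}\pi_jz_j$, and (3) says that $d_c\in Z_{P(c)}$ for every $c$. Taking inner products with the $\chi_K$ shows that this is (5).

By Theorem 1, it remains to show that for almost every $\vartheta$ the identified set is either a point or unbounded in both directions. If a class with no trial cells has $d_c\ne0$, then $d_c^\top\theta\ne0$ almost everywhere, and varying $\kappa_c$ gives $\mathcal I(\vartheta)=\mathbb R$. Otherwise such classes do not enter $\Psi$, and we discard them.

Take $\vartheta$ with $\tau_j\ne0$ for all $j\in S$. Any $\vartheta'$ that matches the trial has every $\kappa_c'\ne0$. As in self-calibration (Ling and Strohmer, 2018), we invert the scales and put $\sigma_c=\kappa_c/\kappa'_c$. The matching parameters then correspond to the points with all $\sigma_c\ne0$ in the linear space

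$$
N=\{(\theta',\sigma):\ z_j^\top\theta'=\sigma_{c(j)}\,z_j^\top\theta\text{ for all }j\in S\}.
$$

At such a point, $\Psi(\vartheta')=\sum_c\kappa_cd_c^\top\theta'/\sigma_c$. Collect the terms whose denominators agree on $N$. This gives $\Psi(\vartheta')=\sum_i\ell_i/s_i$, with linear forms $\ell_i$ and distinct linear forms $s_i$ on $N$. Every $s_i$ equals $1$ at $e=(\theta,\mathbf 1)\in N$, so no two are proportional.

If each $\ell_i$ is a multiple of $s_i$, then $\Psi(\vartheta')$ is constant. Otherwise, for some $i$, the form $\ell_i$ is nonzero on $\ker s_i$, and so is each $s_k$ with $k\ne i$. Choose $e_0\in\ker s_i$ at which none of these forms vanishes. For small $\varepsilon\ne0$, the point $e_0+\varepsilon e$ is admissible and gives $\Psi(\vartheta')=\ell_i(e_0)/\varepsilon+O(1)$. Letting $\varepsilon\to0$ from both sides completes the proof. $\square$

**Corollary 3.** Apply Corollary 2 to each of the finitely many vertices of $\Gamma$. A vertex that violates (5) already gives a set unbounded in both directions. If there is none, then for each vertex $\gamma$ the sum $\sum_j\gamma_j\tau_j(\vartheta')$ is the same for all matching $\vartheta'$. By linearity this holds for every $\gamma\in\Gamma$. The identified set is then the image of $\Gamma$ under one linear function, which is the stated interval. $\square$

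**Theorem 2.** If every target cell is point identified, so is $\Psi$. For the converse we use a transformation of pairs of parameters, modeled on the projective (Pogorelov) maps of rigidity theory; see Connelly and Whiteley (2010).

*Claim.* Let $\omega$ be any real table, and suppose $\sum_{a,b}\omega(a,b)\tau(a,b)$ is point identified throughout an open set $O$. Then each row total $\sum_b\omega(a,b)\tau(a,b)$ is point identified at every $\vartheta\in O$ whose vectors $u_a$ are distinct.

Let $\vartheta'$ match such a $\vartheta$ on $S$, and put $\delta=\tau(\vartheta')-\tau(\vartheta)$. For small $\xi\in\mathbb R^r$, let $\lambda_a=1+\xi^\top u_a$ and define

$$
\vartheta_\xi=\Bigl(\frac{\alpha_a}{\lambda_a},\ \beta_b,\ \frac{u_a}{\lambda_a},\ v_b+(\beta'_b-\beta_b)\xi\Bigr),\qquad
\vartheta'_\xi=\Bigl(\frac{\alpha'_a}{\lambda_a},\ \beta'_b,\ \frac{u'_a}{\lambda_a},\ v'_b\Bigr).
$$

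In cell $(a,b)$, the difference $\tau(\vartheta'_\xi)-\tau(\vartheta_\xi)$ equals

$$
\frac{\alpha'_a-\alpha_a+u_a'^\top v'_b-u_a^\top v_b}{\lambda_a}
+(\beta'_b-\beta_b)\Bigl(1-\frac{\xi^\top u_a}{\lambda_a}\Bigr)
=\frac{\delta(a,b)}{\lambda_a}.
$$

So the two new parameters agree on $S$. For small $\xi$ we have $\vartheta_\xi\in O$, and therefore

$$
\sum_a\frac{\rho_a}{1+\xi^\top u_a}=0,\qquad \rho_a=\sum_b\omega(a,b)\delta(a,b).
$$

Choose $\xi_0$ so that the numbers $\xi_0^\top u_a$ are distinct, and put $\xi=\varepsilon\xi_0$. Expanding in $\varepsilon$ gives $\sum_a\rho_a(\xi_0^\top u_a)^k=0$ for all $k\ge0$. The Vandermonde matrix is invertible, so every $\rho_a$ is zero. This proves the claim. By symmetry, it also holds for column totals when the $v_b$ are distinct.

Let $F$ be the set of parameters at which $\Psi$ is point identified but some target cell is not. By the Tarski–Seidenberg theorem, $F$ is semialgebraic. If it had positive measure, it would contain a nonempty open set $O$, which we may shrink so that the $u_a$ are distinct and the $v_b$ are distinct. The claim with $\omega=\pi$ shows that every row total is point identified throughout $O$. The column version, applied to the table that keeps only one row of $\pi$, then shows that every $\pi(a,b)\tau(a,b)$ is point identified on $O$. This contradicts $O\subseteq F$, so $F$ has measure zero. $\square$
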